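# Abnormal equality-constrained optimization problems: an elementary proof of the sensitivity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth parametric equality-constrained problems in Banach spaces, Arutyunov and Izmailov replaced regularity of the constraints by either of two weaker hypotheses: directional 2-regularity or an index condition. Under the second-order sufficient condition, they obtained a square-root estimate for nearby solutions of the perturbed problems. For finite-dimensional problems with a unique unperturbed solution, they also obtained a two-sided linear estimate for the optimal value. We give a short, self-contained proof of this theorem in its full generality. The abnormal implicit function theorem previously needed for the index condition is replaced by the second derivative test for an explicit penalty function.

**Key words.** sensitivity analysis – abnormal point – 2-regularity – index of a quadratic form – penalty function

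*Mathematics Subject Classification:* 90C31

## 1. Introduction. The known proofs

We give an elementary proof of the sensitivity theorem of Arutyunov and Izmailov [5, Theorem 12], which we regard as the main theorem of their paper. It is restated below as Theorem 3. No result on abnormal points is assumed. The outside tools are the Banach open mapping theorem, the classical implicit function theorem, Taylor's formula and compactness.

Let $\Sigma$, $X$, $Y$ be real Banach spaces, and let $f:\Sigma\times X\to\mathbf R$ and $F:\Sigma\times X\to Y$ be continuous. Put $D(\sigma)=\{x\in X\mid F(\sigma,x)=0\}$. Let $\bar x$ minimize $f(\bar\sigma,\cdot)$ on $D(\bar\sigma)\cap B$, where $B$ is a closed ball of positive radius centered at $\bar x$. We assume that $f$ and $F$ are twice continuously differentiable near $(\bar\sigma,\bar x)$. Denote by $\omega(\sigma)$ the optimal value, and by $S(\sigma)$ the solution set, of the problem

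$$
\text{minimize } f(\sigma,x)\quad\text{subject to } x\in D(\sigma)\cap B. \tag{1}
$$

Subscripts $x$, $\xi$, $\sigma$ will denote partial derivatives.

If $F_x(\bar\sigma,\bar x)$ is onto, the point $\bar x$ is called *normal*, and the sensitivity of (1) is well understood [8]. In [5], normality is replaced by either of the hypotheses (H1) and (H2) recalled in Section 2. The difficulty is then to find a point of $D(\sigma)$ within $O(\|\sigma-\bar\sigma\|^{1/2})$ of $\bar x$. This step is not proved in [5], but quoted from earlier work. The following approaches to it are known.

- Under (H1), the result is taken from Izmailov [11], whose proof rests on Avakov's covering theorem [7]. Rescaling followed by a Graves-type iteration [10] is a standard approach to such results; see also [13]. We follow it, and claim no novelty for this case.
- Under (H2), the result is Arutyunov's implicit function theorem [3]. Its proof examines a family of constrained extremal problems by means of second-order necessary conditions valid at abnormal points (see [2, 4] for such conditions).
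- Alternatively, one can first construct a regular zero of the second differential, and so pass to (H1). This is the route of the Agrachev–Sarychev open mapping theorem [1, Theorem 20.3], which needs an index bound for *every* nonzero covector annihilating the range of the derivative. Arutyunov and Karamzin [6] give further sufficient conditions for regular zeros; as we recall them, these cover (H2).

Our contribution is Lemma 2 and its application to (H2). The lemma produces a zero of the constraints directly, with no multiplier rule, no abnormal optimality conditions and no regular zero.

The closest earlier work is [3]. The idea of obtaining solvability from an extremal problem belongs there, as does, to our recollection, the idea of driving the residual to zero along a ray. Quadratic penalties were used for the multiplier rule by McShane [12], and for second-order conditions of index type by Arutyunov [4]. We have not met Lemma 2 elsewhere. Our comparison with [3] and [6], however, rests on their abstracts, on the account in [5] and on recollection, rather than on their full texts.

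## 2. Preliminaries

Set $A=F_x(\bar\sigma,\bar x)$, $N=\ker A$ and $Y_1=\operatorname{im}A$. As in [5], $Y_1$ is assumed to be closed and to have a closed complement $Y_2$. Let $P$ be the projector onto $Y_2$ along $Y_1$, so that $PA=0$. Put

$$
Q=PF_{xx}(\bar\sigma,\bar x),\qquad \Phi(\xi)=A\xi+\tfrac12Q[\xi,\xi].
$$

When $k=\operatorname{codim}Y_1$ is finite, let $\mathcal F$ be the set of nonzero $\lambda\in Y^*$ that vanish on $Y_1$ and for which the form $\langle\lambda,F_{xx}(\bar\sigma,\bar x)[\xi,\xi]\rangle$ is nonnegative on some subspace of $N$ of codimension at most $k$ in $N$. The two hypotheses are as follows.

**(H1)** There exists $h\in X$ such that $\Phi(h)=0$ and $\operatorname{im}\Phi'(h)=Y$.

**(H2)** The codimension $k$ is finite, $N$ has a closed complement in $X$, and there exists $h\in N$ such that
$$
\langle\lambda,F_{xx}(\bar\sigma,\bar x)[h,h]\rangle<0\quad\forall\,\lambda\in\mathcal F .
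$$

The first two requirements of (H2) hold automatically when $\dim Y<\infty$.

In all proofs we normalize $\bar\sigma=0$, $\bar x=0$ and $f(0,0)=0$.

### 2.1. Two solvability lemmas

The first lemma is Graves' theorem [10]. We include its proof for completeness.

**Lemma 1.** *Let $T:X\to Y$ be a continuous linear surjection.*

*Then there exists $\kappa>0$ with the following property. If $G$ is a $C^1$ mapping with $\|G'(\xi)-T\|\le1/\kappa$ on the ball $\|\xi-z\|\le\rho$, and if $\kappa\|G(z)\|\le\rho$, then $G$ has a zero within distance $\kappa\|G(z)\|$ of $z$.*

*Proof.* By the open mapping theorem, choose $\kappa$ so that every $y\in Y$ has a $T$-preimage of norm at most $\kappa\|y\|/2$. Put $\xi_0=z$ and $\xi_{j+1}=\xi_j-v_j$, where $v_j$ is such a preimage of $G(\xi_j)$. By induction and the mean value inequality, the iterates stay in the ball and
$$
\|G(\xi_{j+1})\|\le\|v_j\|/\kappa\le\|G(\xi_j)\|/2 .
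$$
Hence $\sum_j\|v_j\|\le\kappa\|G(z)\|$, and the iterates converge to a zero. □

The second lemma is the key step. Euclidean norms are denoted by $|\cdot|$.

**Lemma 2.** *Let $E$ be a finite-dimensional Euclidean space, and let $g$ be a $C^2$ mapping from a neighborhood of the ball $\{\xi\in E\mid|\xi|\le\rho\}$ into $\mathbf R^k$, $k\ge1$. Let $\delta>0$, and let a point $z$ of this ball satisfy*
$$
R:=\bigl(|z|^2+2|g(z)|/\delta\bigr)^{1/2}<\rho .
$$
*Assume that for every $\xi$ in the ball and every unit $\mu\in\mathbf R^k$ with $\langle\mu,g(z)\rangle>0$, there is a $k$-dimensional subspace $W\subset E$ such that*
$$
\langle\mu,g''(\xi)[w,w]\rangle<-\delta|w|^2\quad\forall\,w\in W\setminus\{0\}. \tag{2}
$$

*Then $g$ has a zero $\xi$ with $|\xi|\le R$.*

*Proof.* We may assume that $g(z)\ne0$. Let $e=g(z)/|g(z)|$, and let $\Pi$ be the orthogonal projector onto $e^\perp$. For $j=1,2,\dots$, let $\xi_j$ minimize
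$$
\varphi_j(\xi)=\langle e,g(\xi)\rangle+j|\Pi g(\xi)|^2+\frac\delta2|\xi|^2
$$
on the compact set $\{\xi\mid|\xi|\le\rho,\ \langle e,g(\xi)\rangle\ge0\}$. This set contains $z$, all three terms are nonnegative on it, and $\varphi_j(z)=\delta R^2/2$. Therefore
$$
|\xi_j|\le R<\rho,\qquad j|\Pi g(\xi_j)|^2\le\delta R^2/2. \tag{3}
$$

Suppose that $\langle e,g(\xi_j)\rangle>0$. Then $\xi_j$ is an unconstrained local minimizer of $\varphi_j$. The vector $\nu=e+2j\Pi g(\xi_j)$ satisfies $|\nu|\ge1$ and $\langle\nu,g(z)\rangle>0$, so we can take $W$ from (2) for $\xi=\xi_j$ and $\mu=\nu/|\nu|$. The operator $\Pi g'(\xi_j)$ has rank at most $k-1$, so it annihilates some nonzero $w\in W$. For this $w$,
$$
\varphi_j''(\xi_j)[w,w]=\langle\nu,g''(\xi_j)[w,w]\rangle+2j|\Pi g'(\xi_j)w|^2+\delta|w|^2<0,
$$
which is impossible at a local minimizer.

Thus $\langle e,g(\xi_j)\rangle=0$ for all $j$. By (3), any accumulation point of $\{\xi_j\}$ is the required zero. □

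### 2.2. Stability of the feasible set

The next theorem is the part of [5, Theorems 1 and 2] that sensitivity analysis requires.

**Theorem 1.** *Assume that (H1) or (H2) holds.*

*Then for every $\sigma$ near $\bar\sigma$ there exists $x(\sigma)\in D(\sigma)$ with $\|x(\sigma)-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/2})$.*

*Proof.* Let $\sigma\ne0$. In both cases we shall take $t=c\|\sigma\|^{1/2}$, first fixing a large constant $c\ge1$ and then letting $\sigma$ be small.

*Case (H1).* For $t\ne0$ put
$$
G_t(\xi)=t^{-1}(I-P)F(\sigma,t\xi)+t^{-2}PF(\sigma,t\xi).
$$
If $G_t(\xi)=0$, then $t\xi\in D(\sigma)$. Taylor's formula and $PA=0$ give, as $t\to0$,
$$
G_t(\xi)=\Phi(\xi)+O(\|\sigma\|/t^2)+o(1),\qquad G_t'(\xi)=\Phi'(\xi)+o(1), \tag{4}
$$
uniformly for $\|\sigma\|\le t^2$ and bounded $\xi$.

Take $\kappa$ from Lemma 1 for $T=\Phi'(h)$, and choose $\rho>0$ with $4\kappa\rho\|Q\|\le1$. By (4), for small $|t|$ and $\|\sigma\|\le t^2$,
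$$
\|G_t'(\xi)-T\|\le1/\kappa\quad\text{whenever }\|\xi-h\|\le2\rho. \tag{5}
$$
For $t=c\|\sigma\|^{1/2}$ we also have $G_t(h)=O(c^{-2})+o(1)$. Hence $\kappa\|G_t(h)\|\le\rho$ when $c$ is large and $\sigma$ is small. Lemma 1 gives a zero $\xi$ of $G_t$ with $\|\xi-h\|\le\rho$, and we set $x(\sigma)=t\xi$.

*Case (H2).* If $k=0$, then (H1) holds with $h=0$. So let $k\ge1$, identify $Y_2$ with $\mathbf R^k$, and write $q=Q[h,h]$ and $Q_\mu=\langle\mu,Q[\cdot,\cdot]\rangle$.

*Step 1: choice of a finite-dimensional subspace.* Let $\mu$ belong to the compact set
$$
K=\{\mu\in\mathbf R^k\mid|\mu|=1,\ \langle\mu,q\rangle\ge0\}.
$$
By (H2), the functional $\langle\mu,P\,\cdot\,\rangle$ is not in $\mathcal F$. So $Q_\mu$ takes a negative value on every subspace of $N$ of codimension at most $k$. We can therefore choose $w_1,\dots,w_k\in N$ successively, with $Q_\mu[w_i,w_i]<0$ and $Q_\mu[w_i,w_l]=0$ for $l<i$. Their span is $k$-dimensional, and $Q_\mu$ is negative definite on it.

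The same span serves all nearby $\mu$, so finitely many such subspaces $W_1,\dots,W_p$ serve all of $K$. Let $E\subset N$ be spanned by them and $h$, and give $E$ a Euclidean norm. The continuous function
$$
m(\mu)=\min_{1\le i\le p}\ \max_{w\in W_i,\ |w|=1}Q_\mu[w,w]
$$
is negative on $K$. By compactness of the unit sphere, there exists $\delta>0$ such that
$$
|\mu|=1,\quad\langle\mu,q\rangle\ge-\delta\quad\Longrightarrow\quad m(\mu)<-2\delta. \tag{6}
$$

*Step 2: Lyapunov–Schmidt reduction.* Let $X_1$ be a closed complement of $N$, so that $A:X_1\to Y_1$ is an isomorphism. The classical implicit function theorem gives a $C^2$ mapping $u$, defined near the origin of $\Sigma\times E$ and with values in $X_1$, such that
$$
(I-P)F(\sigma,\xi+u(\sigma,\xi))=0,\qquad u(0,0)=0 .
$$
Since $E\subset N$, we have $u_\xi(0,0)=0$. Put $g(\sigma,\xi)=PF(\sigma,\xi+u(\sigma,\xi))$. As $PA=0$,
$$
g(0,0)=0,\qquad g_\xi(0,0)=0,\qquad g_{\xi\xi}(0,0)=Q|_{E\times E}.
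$$
Fix $\rho>0$ so small that, for $\|\sigma\|\le\rho$ and $|\xi|\le\rho$,
$$
|g_{\xi\xi}(\sigma,\xi)[w,w]-Q[w,w]|\le\delta|w|^2\quad\forall\,w\in E. \tag{7}
$$

*Step 3: application of Lemma 2.* Take $z=th$ with $t=c\|\sigma\|^{1/2}$. Then
$$
g(\sigma,z)=\tfrac12t^2q+O(\|\sigma\|)+o(t^2),
$$
so $|2t^{-2}g(\sigma,z)-q|\le\delta$ when $c$ is large and $\sigma$ is small. Every unit $\mu$ with $\langle\mu,g(\sigma,z)\rangle>0$ then satisfies $\langle\mu,q\rangle\ge-\delta$. By (6) and (7), condition (2) holds for $g(\sigma,\cdot)$ with one of the subspaces $W_i$. Moreover, $R=O(t)$, so $R<\rho$ for small $\sigma$.

Lemma 2 gives $\xi=O(t)$ with $g(\sigma,\xi)=0$. The point $x(\sigma)=\xi+u(\sigma,\xi)$ lies in $D(\sigma)$ and has norm $O(t)$. □

### 2.3. The second-order sufficient condition

Let $L(\sigma,x,\lambda)=f(\sigma,x)+\langle\lambda,F(\sigma,x)\rangle$ and $\Lambda=\{\lambda\in Y^*\mid L_x(\bar\sigma,\bar x,\lambda)=0\}$.

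**Definition 1** ([5, Definition 5]). The *second-order sufficient condition* (SOSC) holds if $\Lambda\ne\emptyset$ and, for some $M>0$ and $\gamma>0$,
$$
\sup_{\lambda\in\Lambda,\ \|\lambda\|\le M}L_{xx}(\bar\sigma,\bar x,\lambda)[\xi,\xi]\ge\gamma\|\xi\|^2\quad\forall\,\xi\in N .
$$

Both bounds on $\omega$ will come from one expansion. In the normalized coordinates, for small $\sigma$, small $x\in D(\sigma)$ and $\lambda\in\Lambda$,
$$
f(\sigma,x)=L(\sigma,x,\lambda)=\tfrac12L_{xx}(0,0,\lambda)[x,x]+O(\|\sigma\|)+o(\|x\|^2), \tag{8}
$$
uniformly for bounded $\lambda$.

The following growth estimate is of a familiar kind; compare [8], and see [9] for related Hölder stability results. It makes the equivalent forms of SOSC in [5, Lemmas 2, 4 and 5] unnecessary here.

**Lemma 3.** *Assume that SOSC holds.*

*Then there exist $C>0$ and a neighborhood $U$ of $\bar x$ such that, for $\sigma$ near $\bar\sigma$,*
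$$
f(\sigma,x)\ge\omega(\bar\sigma)+\frac\gamma4\|x-\bar x\|^2-C\|\sigma-\bar\sigma\|\quad\forall\,x\in D(\sigma)\cap U .
$$

*Proof.* For small $x\in D(\sigma)$ we have $Ax=O(\|\sigma\|+\|x\|^2)$. Since $Y_1$ is closed, the open mapping theorem gives $\xi\in N$ with $\|x-\xi\|=O(\|\sigma\|+\|x\|^2)$. Replacing $x$ by $\xi$ therefore changes $\|x\|^2$ and $L_{xx}(0,0,\lambda)[x,x]$ by $O(\|\sigma\|+\|x\|^3)$, uniformly for $\|\lambda\|\le M$. Taking the supremum in (8) over $\lambda\in\Lambda$ with $\|\lambda\|\le M$, we get
$$
f(\sigma,x)\ge\frac\gamma2\|x\|^2-O(\|\sigma\|)-o(\|x\|^2).
$$
It remains to take $U$ small. □

## 3. Upper bounds

**Theorem 2.** *Assume that one of the following holds:*

(a) *$\Lambda\ne\emptyset$, and (H1) or (H2) is satisfied;*

(b) *(H1) is satisfied, and $F(\bar\sigma,\cdot)$ is three times differentiable at $\bar x$.*

*Then $\omega(\sigma)\le\omega(\bar\sigma)+O(\|\sigma-\bar\sigma\|)$ as $\sigma\to\bar\sigma$.*

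*Proof.* (a) For small $\sigma$, the point $x(\sigma)$ of Theorem 1 lies in $B$. By (8) with any fixed $\lambda\in\Lambda$, we have $\omega(\sigma)\le f(\sigma,x(\sigma))=O(\|\sigma\|)$.

(b) Let $t=c\|\sigma\|^{1/2}$ and $x^+=t\xi\in D(\sigma)$ be as in Case (H1) of Theorem 1. For $x=O(t)$,
$$
F(\sigma,x)=Ax+O(t^2),\qquad PF(\sigma,x)=PF_\sigma(0,0)\sigma+\tfrac12Q[x,x]+O(t^3).
$$
The first principal part is odd in $x$, and the second is even. Since $F(\sigma,x^+)=0$, it follows that $F(\sigma,-x^+)=O(t^2)$ and $PF(\sigma,-x^+)=O(t^3)$. Hence $G_{-t}(\xi)=O(t)$.

Estimate (5) holds for $G_{-t}$ as well, so Lemma 1 gives a zero $\xi'=\xi+O(t)$ of $G_{-t}$. Then $x^-=-t\xi'\in D(\sigma)$ and $x^++x^-=O(t^2)$. Therefore
$$
2\omega(\sigma)\le f(\sigma,x^+)+f(\sigma,x^-)=\langle f_x(0,0),x^++x^-\rangle+O(t^2)=O(\|\sigma\|).\qquad\square
$$

Part (a) is [5, Theorem 8]. Part (b) is not used below. It is [5, Theorem 7] without the restriction $\dim\Sigma<\infty$; the change of sign in its proof is taken from [5].

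## 4. Lower bounds and estimates of solutions

We can now prove [5, Theorem 12].

**Theorem 3.** *Assume that (H1) or (H2) is satisfied, and that SOSC holds.*

*Then there exists a neighborhood $U$ of $\bar x$ such that, as $\sigma\to\bar\sigma$,*
$$
\|x-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/2})\quad\text{uniformly in }x\in S(\sigma)\cap U. \tag{9}
$$
*If, in addition, $\dim X<\infty$ and $S(\bar\sigma)=\{\bar x\}$, then $S(\sigma)\ne\emptyset$ for $\sigma$ near $\bar\sigma$, and*
$$
\sup_{x\in S(\sigma)}\|x-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/2}),\qquad\omega(\sigma)=\omega(\bar\sigma)+O(\|\sigma-\bar\sigma\|). \tag{10}
$$

*Proof.* Take $U$ from Lemma 3. By that lemma and Theorem 2(a), there is $C>0$ such that, for small $\sigma$ and all $x\in S(\sigma)\cap U$,
$$
\frac\gamma4\|x\|^2-C\|\sigma\|\le f(\sigma,x)=\omega(\sigma)\le C\|\sigma\|. \tag{11}
$$
This proves (9).

Now let $\dim X<\infty$ and $S(0)=\{0\}$. For small $\sigma$, the set $D(\sigma)\cap B$ is compact, and it is nonempty by Theorem 1. So $S(\sigma)\ne\emptyset$. If $\sigma_j\to0$ and $x_j\in S(\sigma_j)$, then every accumulation point $\hat x$ of $\{x_j\}$ lies in $D(0)\cap B$. It satisfies $f(0,\hat x)\le0$ by Theorem 2(a), so $\hat x=0$. Thus $S(\sigma)\subset U$ for small $\sigma$, and both estimates in (10) follow from (11). □

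As in [5], solutions of the perturbed problems are not claimed to exist when $X$ is infinite-dimensional.

## 5. An example

*Example 1.* Let $\Sigma=Y=\mathbf R^2$, $x=(a,y,v)\in\mathbf R\times\mathbf R^3\times\mathbf R^3$, $\bar\sigma=0$, $\bar x=0$, and
$$
f(\sigma,x)=|x|^2,\qquad F(\sigma,x)=\bigl(|y|^2-a^2-\sigma_1,\ |v|^2-a^2-\sigma_2\bigr).
$$
Here $A=0$, $k=2$, and SOSC holds with $\lambda=0$.

The form $\lambda_1|y|^2+\lambda_2|v|^2-(\lambda_1+\lambda_2)a^2$ has at least three negative squares if some $\lambda_i<0$. It has exactly one if $\lambda\in\mathbf R^2_+\setminus\{0\}$. Hence $\mathcal F=\mathbf R^2_+\setminus\{0\}$, and (H2) holds with $h=(1,0,0)$. For $\sigma=(s,0)$ with small $s>0$, we have $\omega(\sigma)=s$, and every solution has norm $s^{1/2}$.

Thus the exponents in (10) are exact. The example also shows why Lemma 2 imposes (2) only on a half-space of covectors: on $\mathcal F$ the index is less than $k$, so the index condition of [1, Theorem 20.3] fails.

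## 6. Concluding remarks

Step 1 in the proof of Theorem 1 uses only closed subspaces of codimension at most $k-1$. Theorems 1, 2(a) and 3 therefore remain true if $\mathcal F$ is defined by such subspaces, which weakens (H2).

These three results use no third derivatives, and second derivatives involving $\sigma$ can be dispensed with as well. It suffices that $f$ and $F$ be $C^1$ near $(\bar\sigma,\bar x)$, with $f_{xx}$ and $F_{xx}$ continuous there. In Case (H2), $u$ is then $C^1$ with $u_{\xi\xi}$ continuous, which is all that Steps 2 and 3 need. In Case (H1), we have $G_t''-\Phi''=o(1)$ on bounded sets. The first estimate in (4) and Taylor's formula then give $G_t'-\Phi'=O(\|\sigma\|/t^2)+o(1)$, which yields (5) for large $c$.

The directional expansions in [5] and its Theorems 9–11 are separate results and have not been reconsidered here. Our argument also says nothing about whether (H2) implies (H1), since it never needs that implication.
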